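# CONES under Time-Varying Strongly Convex Losses: The Optimal Movement Cost in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Convex Optimization with Nested Evolving Feasible Sets* (CONES), an online algorithm must stay inside a shrinking sequence of convex sets in $\mathbb R^d$ while keeping its regret and movement cost small. For time-varying strongly convex losses, Vaze [1] obtained constant regret with movement cost $O(C_d\log T)$, where $C_d$ depends on the dimension, and proved a lower bound of $\Omega(\log T)$. We determine the optimal dependence on the dimension. For $T\ge 2d^2$, the optimal movement cost at constant regret is
$$\Theta\Big(\log T+\sqrt d\,(\log T)^{1-1/d}\Big),$$
with constants independent of $d$ and $T$. Thus every algorithm pays $\sqrt d\log T$ until the horizon is doubly exponential in $d$, and the factor $\sqrt d$ disappears once $\log T\ge d^{d/2}$. The lower bound holds for randomized algorithms, quadratic losses and terminal regret. The matching algorithm is deterministic and has non-positive regret at all times. Both bounds extend to every horizon and every regret budget.

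## 1 Introduction

We study CONES with time-varying losses, as formulated in [1]. A compact convex set $\mathcal X\subset\mathbb R^d$ and a starting point $x_0\in\mathcal X$ are given. In round $t$, an algorithm $\mathcal A$ sees a loss $f_t:\mathcal X\to\mathbb R$ and a nonempty closed convex set $S_t\subseteq S_{t-1}$, where $S_0=\mathcal X$. It then plays $x_t\in S_t$. Its **regret** and **movement cost** on an input are
$$\mathrm{Regret}_{\mathcal A}(T)=\sum_{t=1}^T f_t(x_t)-\min_{x\in S_T}\sum_{t=1}^T f_t(x),\qquad M_{\mathcal A}(T)=\sum_{t=1}^T\|x_t-x_{t-1}\|,$$
where $\|\cdot\|$ is the Euclidean norm.

The losses are $\mu$-strongly convex and $G$-Lipschitz, and $\mathcal X$ has diameter at most $D$. We rescale so that $\mu=D=1$ and regard $G\ge1$ as fixed. Implied constants depend on $G$ alone. The question is how much movement is needed to guarantee regret at most a given budget $R\ge0$.

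### 1.1 Prior Work

1. **Fixed loss.** CONES was introduced in [2] with $f_t=f$. For strongly convex $f$, Sarkar and Chakrabartty [3] obtained non-positive regret and movement $O(\rho_d\sqrt{\log T})$, where $\rho_d$ is the competitive ratio of nested convex body chasing. They also proved an $\Omega(\sqrt{\log T})$ lower bound in the plane. Chen, Liang and Wang [4] showed that $\rho_d=O(\sqrt d)$, matching the lower bound of Friedman and Linial [5].

2. **Time-varying losses.** Vaze [1] showed that the projected proximal algorithm has regret $O(1)$ and movement $O(C_d\log T)$. The constant $C_d$ comes from length bounds for self-contracted curves, for which the classical estimate is about $d^{d/2}$ (see [3, 4]). The feasible sequence built in [3, Section 5.1] for constrained online convex optimization moves $O(\rho_d^2\log T)$, which is $O(d\log T)$ by [4]. The $\Omega(\log T)$ lower bound of [1] is one-dimensional, and its feasible set never changes.

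For $T\ge 2d^2$, these results place the optimal movement between $\sqrt d+\log T$ and $d\log T$. They leave open whether the costs of shrinking sets and changing losses add or multiply.

### 1.2 Contributions

Throughout, let
$$n=1+\log\Big(1+\frac{T}{d+R}\Big),\qquad \Psi(d,T,R)=n+\sqrt{\min\{d,T\}}\;n^{1-1/d}.$$

1. We give an algorithm with regret at most $R$ at all times and movement $O(\Psi)$.

2. We show that **every** algorithm with terminal regret at most $R$ has movement $\Omega(\Psi)$. Hence $\Psi$ is the optimal movement cost, up to constants, for all $d$, $T$ and $R$.

3. We deduce that the coefficient of $\log T$ can be made independent of $d$. The price is an additive term $d^{d/2}2^{\pm O(d)}$, which is necessary and sufficient.

## 2 $f_t$'s are strongly convex and $d$ is arbitrary

### 2.1 Upper Bound

> **Theorem 1.** For all $d,T\ge1$ and $R\ge0$, there is a deterministic online algorithm $\mathcal A$ such that, on every input, $\mathrm{Regret}_{\mathcal A}(t)\le R$ for all $t\le T$, and
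> $$M_{\mathcal A}(T)=O\big(\Psi(d,T,R)\big).$$

The algorithm is driven by its *slack*, the unused part of the regret budget. Fix $\varepsilon\approx n^{-1/d}$. When the slack at time $t$ is at least of order $\varepsilon^2t$, the algorithm can afford to replace $S_t$ by an inscribed polytope at distance $O(\varepsilon^2)$. The vertices of this polytope move appreciably only about $\varepsilon^{-d}$ times in total. When the slack is smaller, the algorithm follows a regularized leader, and any movement forced by the sets earns slack. Earning enough to return to the polytope costs $O(\varepsilon\sqrt d)$ movement.

**Remark.** The algorithm knows $T$ and uses exact minimizations and expectations. We make no claim about running time, and we do not optimize the dependence on $G$.

### 2.2 Lower Bound

> **Theorem 2.** Let $d,T\ge1$ and $R\ge0$, and let $\mathcal X\subset\mathbb R^d$ be a ball of diameter $1$. Consider inputs with losses $f_t(x)=\frac12\|x-c_t\|^2$, $c_t\in\mathcal X$. Suppose a possibly randomized algorithm $\mathcal A$ satisfies $\mathbb E\,\mathrm{Regret}_{\mathcal A}(T)\le R$ on each such input. Then on some such input, fixed in advance,
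> $$\mathbb E\,M_{\mathcal A}(T)=\Omega\big(\Psi(d,T,R)\big).$$

These losses are $1$-strongly convex and $1$-Lipschitz, as in the lower bound of [1].

Shrinking a cube to a random vertex forces movement of order $\sqrt d$ times its diameter [5], but it uses up the cube. We therefore take the convex hull of $\Theta(n)$ cubes, each tangent to a paraboloid and of diameter about $n^{-1/d}$. The losses press the algorithm against one cube at a time while that cube shrinks.

The algorithm might escape by mixing in a small amount of the other cubes. To prevent this, we place the cubes according to a multilevel error-correcting code. Any cube that offers much room in a single coordinate then has a proportionally large loss.

*Discussion:* For $R=O(1)$, the two theorems give the following rates.

| Horizon | Optimal movement cost |
|---|---|
| $T\le d$ | $\Theta(\sqrt T)$ |
| $T\ge2d^2$ and $\log T\le 2^d$ | $\Theta(\sqrt d\log T)$ |
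| $2^d\le\log T\le d^{d/2}$ | $\Theta(\sqrt d\,(\log T)^{1-1/d})$ |
| $\log T\ge d^{d/2}$ | $\Theta(\log T)$ |

With a fixed set, movement $O(\log T)$ suffices in every dimension. With a fixed loss, $O(\sqrt{d\log T})$ suffices [3, 4]. The second row shows that allowing both to change can cost far more than the sum of these bounds.

The theorems also describe the possible guarantees that are linear in $\log T$.

> **Corollary 3.** There are constants $c,C>0$ with the following property. Let $R\in[0,1]$ and $C\le\gamma\le c\sqrt d$. Let $B$ be the least number such that, for every $T$, regret $R$ is achievable with movement at most $\gamma\log T+B$. Then $B^{1/d}=\Theta(\sqrt d/\gamma)$.

## 3 Conclusion

The factor $C_d$ in the strongly convex bound of [1] can be lowered to $O(\sqrt d)$. No algorithm does better over a doubly exponential range of horizons. Beyond that range, a convex body no longer has room for enough large faces that can be shrunk independently, and the factor decays as $\sqrt d/(\log T)^{1/d}$ until it becomes constant. The optimal joint dependence on $d$ and the condition number $G/(\mu D)$ is not settled here.

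## 4 Proof of Theorem 1

Let $F_t=\sum_{r\le t}f_r$, which is $t$-strongly convex. Define the *leader*, its value and the *slack* by
$$u_t=\arg\min_{x\in S_t}F_t(x),\qquad V_t=F_t(u_t),\qquad Z_t=R+V_t-\sum_{r\le t}f_r(x_r).$$
We must keep $Z_t\ge0$. Letting the slack govern the algorithm is an idea from [2, 3].

If the leader is played in round $t\ge2$, the be-the-leader argument [8] and strong convexity give
$$Z_t-Z_{t-1}=F_{t-1}(u_t)-V_{t-1}\ge\frac{t-1}{2}\|u_t-u_{t-1}\|^2.\tag{1}$$

A *chaser* is an online rule that picks a point in each set of a nested sequence of nonempty compact convex sets. We use three lemmas.

**Lemma 1** ([4, Theorem 1.1]). *There is a deterministic chaser whose total movement is $O(\sqrt d)$ times the distance from its starting point to the last set.*

**Lemma 2.** *There is a universal $C_0\ge1$ with the following property. Given $s,\sigma>0$, one can assign to each nonempty compact convex $K\subset\mathbb R^d$ a lower semicontinuous convex function*
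$$P_K:K\to[-C_0\,d\,s\sigma^2,\,0]$$
*so that the following hold.*

*(i) If $L\subseteq K$, then $P_L\ge P_K$ on $L$.*

*(ii) Let $F$ be Lipschitz and $s$-strongly convex on $K_1$, and put $w(K)=\min_K(F+P_K)$. There is a chaser for $K_1\supseteq K_2\supseteq\cdots$ that starts at the minimizer of $F+P_{K_1}$ and, through each round $t$, moves at most*
$$\frac{C_0}{s\sigma}\big(w(K_t)-w(K_1)\big).$$

**Lemma 3.** *Let $0<\varepsilon\le1$. One can maintain online at most $3\cdot5^d\varepsilon^{-d-2}$ points $v_i(t)\in S_t$, each of which may at some time be deleted permanently, with two properties. Each point moves $O(\sqrt d)$ in total. Every point of $S_t$ is within $3\varepsilon^2$ of the convex hull $Q_t$ of the surviving points.*

Lemmas 2 and 3 are proved at the end of this section. Set
$$\varepsilon=\min\{1,\,C_1n^{-1/(d+4)}\},\qquad h=3\varepsilon^2,\qquad \bar a=\sqrt{8Gh},$$
where $C_1$ is a universal constant fixed below.

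**Opening rounds.** Suppose the leader is played in rounds $1,\dots,t$. Then $Z_1=R$ and $Z_r\le R+Gr$ for all $r\le t$. By (1), the squared moves in any range $2^j<r\le\min\{2^{j+1},t\}$ sum to at most $4G$. By Cauchy–Schwarz, the total movement is $O(\sqrt t)$. This proves the theorem for $T\le d$.

Now let $T>d$ and $t_0=\max\{d,\lfloor R/G\rfloor\}$. During the first $t_0$ rounds, play the leader if $t_0=d$, and use Lemma 1 otherwise. In both cases the slack stays nonnegative and the movement is $O(\sqrt d)$. After that, play the leader for as long as the slack is zero. By (1), this costs at most $2$.

The remaining rounds are divided into *stages*. A stage begins after a round $s$ with $Z_s>0$ and ends in a round $s'\le2s$. Its *radius* is $a=\sqrt{Z_s/s}$. It is *low* if $a<\bar a$ and *high* otherwise. Its *cost* is the length of the path
$$u_s,\ x_{s+1},\ \dots,\ x_{s'},\ u_{s'}.$$
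The movement after the opening rounds is at most $1$ plus the total cost. For the analysis, we complete the last stage by repeating $(f_T,S_T)$.

**Low stages.** Put
$$\sigma=\frac{a}{2\sqrt{C_0d}},\qquad \Lambda=\min\Big\{s,\ \frac{Z_s}{4(C_0+1)G\sigma}\Big\}=\Theta\big(s\min\{1,a\sqrt d\}\big).$$
Apply Lemma 2 with these $s$ and $\sigma$, and write $P_t=P_{S_t}$. Let $y_t$ minimize $F_t+P_t$ over $S_t$, with value $W_t$. Since $-Z_s/4\le P_t\le0$, for $t\ge s$ we have
$$V_t-Z_s/4\le W_t\le V_t,\qquad \|y_t-u_t\|\le a.\tag{2}$$

The stage consists of *blocks*. A block beginning after round $b$, initially $b=s$, runs the chaser of Lemma 2 with $F=F_b$ on $S_b,S_{b+1},\dots$. In round $t>b$ it plays the chaser's point if
$$\min_{S_t}(F_b+P_t)-W_b\le s\sigma^2,\qquad G(t-b)\le s\sigma,\qquad t-s<\Lambda.\tag{3}$$
Otherwise it plays $y_t$ and the block ends. The *gain* of the block at time $t$ is
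$$\Gamma=F_b(y_t)+P_t(y_t)-W_b.$$
When a block ends, the stage *succeeds* if the gains of its blocks sum to at least $15Z_s$. Failing that, it *expires* if $t-s\ge\Lambda$. In either case the stage ends. Otherwise a new block begins. Note that $s'\le s+\lceil\Lambda\rceil\le2s$.

We first bound the slack. Fix a round $t$ of a block, possibly its last. Let $\delta=\|y_t-y_b\|$, and let $k$ count the rounds in $(b,t]$ in which the chaser's point was played. By (3) and Lemma 2(ii), we have $Gk\le s\sigma$, and the chaser moves at most $C_0\sigma$ from $y_b$ during those rounds. By Lemma 2(i) and strong convexity, $\Gamma\ge s\delta^2/2$. Consequently
$$Gk\delta\le \frac{s\delta^2}{4}+\frac{(Gk)^2}{s}\le\frac\Gamma2+Gk\sigma.$$
Since $W_t-W_b=\Gamma+\sum_{r=b+1}^tf_r(y_t)$, we obtain
$$W_t-W_b-\sum_{r=b+1}^tf_r(x_r)\ \ge\ \Gamma-Gk(C_0\sigma+\delta)\ \ge\ \frac\Gamma2-(C_0+1)Gk\sigma.$$
The chaser's point is played fewer than $\Lambda$ times in the stage. Summing over blocks and using (2), we find that throughout the stage
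$$Z_t\ge\frac12\Big(Z_s+\sum\Gamma\Big)>0,\tag{4}$$
where the sum includes the current block. In particular, the next radius $a'=\sqrt{Z_{s'}/s'}$ satisfies $a'\ge2a$ if the stage succeeds.

Next we bound the cost. The path of a completed block, from $y_b$ to $y_t$, has length at most $2C_0\sigma+\delta$, and $\delta\le\sigma/2+\Gamma/(s\sigma)$. Every block except the last ends because one of the first two tests in (3) fails. For such a block,
$$\sigma\le\frac{\Gamma}{s\sigma}+\frac{G(t-b)}s.$$
These blocks have total gain less than $15Z_s$ and total duration less than $\Lambda$. Their total path length is therefore $O(Z_s/(s\sigma))=O(a\sqrt d)$.

For the last block, (4) gives $\delta^2\le4Z_{s'}/s\le8a'^2$, and also $\delta\le1$. Together with (2), this bounds the cost of a low stage by
$$O(a\sqrt d)+\min\{1,3a'\}.\tag{5}$$

**High stages.** Here $Z_s\ge8Ghs$. If $\varepsilon=1$, use Lemma 1 through round $2s$. The cost is $O(\sqrt d)$, and $Z_t\ge Z_s-Gs>0$.

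If $\varepsilon<1$, use the points of Lemma 3, maintained from round $1$ onward. The stage ends in the first round $t$ in which $t=2s$, or a point is deleted, or the combined movement of the points since round $s$ exceeds $h$. In that round we play the leader.

In earlier rounds, let $z_t$ minimize $F_t$ over the fixed polytope $Q_s$. Keep an *anchor* $\bar z$, initially $z_s$, and reset it to $z_t$ whenever $\|z_t-\bar z\|>h$. For each anchor fix a convex combination $\bar z=\sum_i\omega_iv_i(s)$, and play
$$x_t=\sum_i\omega_iv_i(t)\in S_t.$$
Then $\|x_t-\bar z\|\le h$ and $\|x_t-z_t\|\le2h$.

Strong convexity gives $\|z_t-z_{t-1}\|\le2G/t$, so the anchor moves at most $2G$ during the stage. A round in which the anchor moves by $\ell>h$ costs at most $\ell+2h\le3\ell$. The first and last moves cost at most $1$ each, and all other rounds together cost at most $h$. The stage thus has cost $O(1)$.

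To bound the slack, note that $Q_s\subseteq S_s$ and that $u_t$ is within $h$ of $Q_s$. Hence
$$\sum_{r=s+1}^tf_r(z_r)\le F_t(z_t)-F_s(z_s)\le V_t+Gth-V_s.$$
It follows that $Z_t\ge Z_s-4Ghs>0$ before the last round. By (1), the last round does not decrease the slack.

A high stage that ends before $2s$ uses up a deletion or more than $h$ of the points' movement. For a suitable universal $C_1$, the number of such stages is at most
$$3\cdot5^d\varepsilon^{-d-2}\big(1+O(\sqrt d)/h\big)\le(C_1/\varepsilon)^{d+4}=n.$$

**Total movement.** The slack is always nonnegative, so the regret bound holds. Put $\chi=1+\varepsilon\sqrt d$. Over all stages,
$$\sum\log(s'/s)\le\log(2T/t_0)=O(n).$$
There are therefore $O(n)$ high stages, each of cost $O(\chi)$.

Charge the second term of (5) to the next stage if that stage is low. The uncharged terms sum to $O(n)$. It remains to bound the sum of $a\sqrt d$ over low stages.

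An expired stage has $s'-s\ge\Lambda$ and $a<\bar a$, so $a\sqrt d=O(\chi\log(s'/s))$. Expired stages thus contribute $O(\chi n)$.

Along a maximal run of consecutive successful stages, the radius at least doubles each time. If an expired stage follows the run, the radii in the run sum to at most the radius of that stage. Every other run is followed by a high stage or by the end of the input. There are $O(n)$ such runs, and the radii in each sum to at most $2\bar a$. Hence
$$M_{\mathcal A}(T)=O(\sqrt d+\chi n)=O\big(n+\sqrt d\,n^{1-1/(d+4)}\big).$$
If $n^{1/(d+4)}\ge\sqrt d$, this is $O(n)$. Otherwise $n^{1/d}\le d^{2/d}n^{1/(d+4)}\le3n^{1/(d+4)}$. In both cases $M_{\mathcal A}(T)=O(\Psi)$. $\square$

### Proof of Lemma 2

The construction and its analysis are adapted from Chen, Liang and Wang [4, Section 4]. Their movement bound is stated for requests in a ball of radius $\sqrt d$, so we prove the form needed here.

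For $\alpha>0$, an *$\alpha$-family* assigns to each nonempty compact convex $K$ a convex differentiable function $E^K$ on $\mathbb R^d$. We require that $\nabla E^K$ is $(1/\alpha)$-Lipschitz with values in $K$, and that $E^K\ge E^L$ whenever $K\supseteq L$. An example is
$$\Phi_\alpha^K(\theta)=\max_{z\in K}\Big\{\langle\theta,z\rangle-\frac\alpha2\|z\|^2\Big\}.$$
Averaging over shifts of $\theta$ preserves these properties. For $K\supseteq L$ and $g=E^K-E^L$, smoothness of $E^K$ and convexity of $E^L$ give
$$0\le g\big(\theta-\alpha\nabla g(\theta)\big)\le g(\theta)-\frac\alpha2\|\nabla g(\theta)\|^2.\tag{6}$$

The family has *error* $\nu$ if $0\le E^K-\Phi^K_\alpha\le\nu$ for all $K$. It has *price* $\kappa$ if, for each $\theta$, some chaser starts at $\nabla E^{K_1}(\theta)$ and moves at most $\kappa(E^{K_1}(\theta)-E^{K_t}(\theta))$ through each round $t$. We require its outputs to be Borel in $\theta$, which the constructions below preserve. We will build a $1$-family with error $O(d)$ and price $O(1)$.

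*Initial family.* Let $\zeta$ have density proportional to $e^{-\|z\|}$, so that $\mathbb E\|\zeta\|^2=d(d+1)$. For $\lambda>0$, the family $E^K(\theta)=\mathbb E\,\Phi_\alpha^K(\theta+\lambda\zeta)$ has error $\lambda^2d(d+1)/(2\alpha)$.

Comparing shifted densities shows that $g=E^K-E^L$ satisfies $g(\theta+v)\le e^{\|v\|/\lambda}g(\theta)$. Hence $\|\nabla g\|\le g/\lambda$, and playing $\nabla E^{K_t}(\theta)$ gives price $1/\lambda$.

*Reduction step.* Let $A=128$, and let $E_+$ be an $A\alpha$-family with error $\nu$ and price $\kappa$. Let $\lambda>0$ and $\beta=(A-1)\alpha$, and let $\zeta$ now be standard Gaussian. Define
$$\bar E^K(\xi)=\mathbb E\,E_+^K(\xi+\lambda\zeta),\qquad E^K(\theta)=\max_{c\in\mathbb R^d}\Big\{\bar E^K(\theta+\beta c)-\frac\beta2\|c\|^2\Big\}.$$
We claim that $E$ is an $\alpha$-family with
$$\text{error }\ \nu+\frac{\lambda^2d}{2A\alpha}\qquad\text{and price }\ 4\kappa+\frac{3A^3}\lambda.\tag{7}$$

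The maximand is strongly concave, and its maximizer solves $c=\nabla\bar E^K(\theta+\beta c)\in K$. The right-hand side is a $(1-1/A)$-contraction in $c$, so the solution is $(1/\alpha)$-Lipschitz in $\theta$. It equals $\nabla E^K(\theta)$ by Danskin's theorem. Convexity in $\theta$ and monotonicity in $K$ are immediate. Averaging adds at most $\lambda^2d/(2A\alpha)$ to the error, and the maximization maps $\Phi^K_{A\alpha}$ to $\Phi^K_\alpha$. This proves the error bound.

For the price, fix $\theta$ and $K\supseteq L$. Write
$$c=\nabla E^K(\theta),\qquad y=\nabla E^L(\theta),\qquad \Delta=E^K(\theta)-E^L(\theta),$$
$$\xi=\theta+\beta c,\qquad U=\bar E^K(\xi)-\bar E^L(\xi),\qquad v=\nabla\bar E^K(\xi)-\nabla\bar E^L(\xi).$$
The contraction property gives the first inequality below. The supporting plane of $\bar E^L$ at $\theta+\beta y$ gives the second, and (6) gives the third:
$$\|c-y\|\le A\|v\|,\qquad U\le\Delta+\frac\beta2\|c-y\|^2\le A\Delta.\tag{8}$$

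Rotate coordinates so that $v$ points along the first axis. Let $g=E_+^K-E_+^L$, evaluated at $\xi+\lambda\zeta$. Gaussian integration by parts and (6) give
$$\lambda\|v\|=\mathbb E[\zeta_1g],\qquad \mathbb E[\zeta_1^2g]=U+\lambda\,\mathbb E[\zeta_1\partial_1g]\le U+\lambda\sqrt{2U/(A\alpha)}.$$
Put $q=A\alpha U/\lambda^2$. Cauchy–Schwarz with weight $g\ge0$ yields
$$A\alpha\|v\|^2\le U\big(q+\sqrt{2q}\big).$$
Combining this with (8) gives two cases.

- If $q\le1/(9A^4)$, then $\frac\beta2\|c-y\|^2\le U/2$, so $U\le2\Delta$.
- If $q>1/(9A^4)$, then $\|v\|\le3AU/\lambda$, so $\|c-y\|\le3A^3\Delta/\lambda$.

The chaser for $E$ works as follows. Starting from a request $K$, it plays the average over $\zeta$ of the chasers for $E_+$ with parameter $\xi+\lambda\zeta$. This average is feasible and starts at $c$. As long as the current request $L$ falls in the first case, the average has moved at most $\kappa U\le2\kappa\Delta$.

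At the first request in the second case, the chaser instead plays $y$ and restarts from that request. Since $\Delta$ is nondecreasing, the movement so far, a return to $c$, and the move to $y$ total at most $(4\kappa+3A^3/\lambda)\Delta$. The values $\Delta$ telescope over restarts, which proves (7).

*Iteration.* Start with $\alpha=128^d$ and $\lambda=8^d$. Apply the reduction step with $\alpha=128^i$ and $\lambda=8^i$ for $i=d-1,\dots,0$. The result is a $1$-family $E$ with error at most $2d$ and price at most $C_0:=1+6A^3$.

*The functions $P_K$.* First let $s=\sigma=1$, and set $P_K=(E^K)^*-\frac12\|\cdot\|^2$, where $*$ denotes the convex conjugate. The conjugate of a $1$-smooth convex function is $1$-strongly convex, so $P_K$ is convex. The error bound shows that $P_K$ lies in $[-2d,0]$ on $K$ and is infinite elsewhere. Monotonicity of $E$ gives (i).

For (ii), extend the Lipschitz convex function $\varphi=F-\frac12\|\cdot\|^2$ from $K_1$ to a finite convex function on $\mathbb R^d$. Let $y$ minimize $F+P_{K_1}=\varphi+(E^{K_1})^*$. By optimality, there is $\theta$ with $-\theta\in\partial\varphi(y)$ and $y=\nabla E^{K_1}(\theta)$. Then
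$$w(K_t)\ge\varphi(y)+\langle\theta,y\rangle-E^{K_t}(\theta),$$
with equality at $t=1$. The chaser with parameter $\theta$ therefore satisfies (ii).

For general $s$ and $\sigma$, use the functions $x\mapsto s\sigma^2P_{K/\sigma}(x/\sigma)$. $\square$

### Proof of Lemma 3

We make the polytope approximation of Dudley [6] and Bronshtein and Ivanov [7] online. Let $\mathcal N$ be an $\varepsilon$-net of the ball $B(x_0,2)$ with at most $(5/\varepsilon)^d$ points. For each $p\in\mathcal N$ and $1\le j\le\lceil2/\varepsilon^2\rceil$, run Lemma 1 on the sets $S_t\cap B(p,j\varepsilon^2)$. Delete the point when its set becomes empty. The bounds on the number of points and on their movement follow.

Fix a unit vector $\theta$, and let $x$ maximize $\langle\theta,\cdot\rangle$ over $S_t$. Choose $p=x+\theta+\xi\in\mathcal N$ with $\|\xi\|\le\varepsilon$. Some surviving point $v$ satisfies $\|v-p\|\le\|x-p\|+\varepsilon^2$. Squaring and using $\|x-p\|\le2$ gives
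$$2\langle\theta,x-v\rangle\le5\varepsilon^2+2\langle\xi,v-x\rangle-\|v-x\|^2\le6\varepsilon^2.$$
Thus the support functions of $S_t$ and $Q_t$ differ by at most $3\varepsilon^2$ on unit vectors, which proves the claim. $\square$

## 5 Proof of Theorem 2

Center $\mathcal X$ at the origin. For every fixed input prefix of length $t\le T$ and every $q\in S_t$,
$$\mathbb E\sum_{\tau\le t}f_\tau(x_\tau)\le\sum_{\tau\le t}f_\tau(q)+R.\tag{9}$$
Indeed, the input could continue with the feasible set $\{q\}$, which adds no regret. A related stopping argument appears in [3, Section 4.2].

We first record two simpler bounds.

**Shrinking sets alone.** Following [5], let $m=\min\{d,T\}$ and $r=1/(2\sqrt m)$. Start from the cube $[-r,r]^m\times\{0\}$. In round $i\le m$, fix coordinate $i$ to $\pm r$ with an independent uniform sign. Each such round costs at least $r$ in expectation, for a total of $\sqrt m/2$. This proves the theorem when $n$ is bounded. From now on, $n$ exceeds a sufficiently large universal constant.

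**Changing losses alone.** This is a version of the argument in [1]. Keep $S_t=\mathcal X$. In phase $k\ge1$, use the center $(-1)^ke_1/2$ for $100^k\lceil R+1\rceil$ rounds. Apply (9) at the end of phase $k$, with $q$ equal to its center. The average expected loss in that phase is at most $1/198+1/100<1/32$.

Hence in some round of each phase, the expected distance to the center is at most $1/4$. Consecutive centers are at distance $1$, so the expected movement between these rounds is at least $1/2$. There are $\Omega(n)$ complete phases, so the movement is $\Omega(n)$.

It remains to prove a bound of $\Omega(\sqrt d\,n^{1-1/d})$ when $d\ge2$ and $n\le d^{d/2}$. We use the following lemma, proved at the end of this section.

**Lemma 4.** *For all integers $m,N\ge1$, there are a number $\rho$ with*
$$\Omega(N^{-1/m})\le\rho\sqrt m\le\tfrac14,$$
*points $p_1,\dots,p_N\in\mathbb R^m$ of norm at most $1/2$, and integers $j(k,l)\ge0$ for $k\ne l$, such that*
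$$\|p_k-p_l\|_\infty\le4\rho\,2^{j(k,l)},\qquad \|p_k-p_l\|^2\ge\frac{m\rho^2}4\,2^{j(k,l)},\qquad \sum_{k=2}^Nj(k-1,k)\le N.$$

Rescale $\mathcal X$ to radius $2$. This multiplies movement by $4$ and replaces $R$ by $16R$. Set
$$m=d-1,\qquad \eta=\frac1{1600},\qquad A=\frac{128}{\eta^2},\qquad N=\Big\lfloor\frac n{2\log(4A)}\Big\rfloor.$$
Take $\rho$ and $p_k$ from Lemma 4, and let $r=\eta\rho$.

**The cubes and losses.** Write $x=(u,z)\in\mathbb R^m\times\mathbb R$. The plane tangent to the paraboloid $z=\frac12\|u\|^2$ at $v_k=(p_k,\frac12\|p_k\|^2)$ is the zero set of the *height*
$$H_k(x)=z-\langle p_k,u\rangle+\tfrac12\|p_k\|^2.$$
Define
$$Q_k=\{x:H_k(x)=0,\ \|u-p_k\|_\infty\le r\},\qquad g_k(x)=H_k(x)+\tfrac12\|x-v_k\|^2.$$
All the cubes $Q_k$ lie in $\mathcal X$. Up to an additive constant, which does not affect regret, $g_k$ equals $\frac12\|x-c\|^2$ with $c=(2p_k,\frac12\|p_k\|^2-1)\in\mathcal X$.

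Let $l\ne k$ and $x\in Q_l$. Since $\|u-p_l\|\le r\sqrt m\le\frac14\|p_k-p_l\|$,
$$H_k(x)=\tfrac12\|p_l-p_k\|^2+\langle p_l-p_k,u-p_l\rangle\ge\tfrac14\|p_l-p_k\|^2\ge\frac{m\rho^2}{16}\,2^{j(k,l)}.\tag{10}$$
In particular, $g_k\ge H_k\ge0$ on the convex hull of all the cubes.

**The input.** There are $N$ phases. Phase $k$ uses the loss $g_k$ for $L_k$ rounds, where
$$L_1=m\Big\lceil1+\frac{16R}{m^2r^2}\Big\rceil,\qquad L_k=A\,4^{j(k-1,k)}L_{k-1}.$$
Split each phase into $m$ equal parts. At the start of part $i$ of phase $k$, draw an independent uniform sign $\varsigma_{k,i}$. Replace what remains of $Q_k$ by its face on which $u_i-p_{k,i}=\varsigma_{k,i}r$. At all times, $S_t$ is the convex hull of what remains of the $N$ cubes. These sets are nested.

By Lemma 4, $1/(mr^2)=O(n^2)$, and the phases have total length at most
$$2L_1(4A)^N=O\big((d+R)\,n^2e^{n/2}\big).$$
For large $n$, this is at most $T=(d+R)(e^{n-1}-1)$. Any remaining rounds repeat the last loss and set.

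**Small regret forces small height.** At the end of phase $k$, the cube $Q_k$ has shrunk to a vertex $q_k$. We have
$$\|q_k-v_k\|^2\le\tfrac54mr^2,\qquad \|v_k-v_l\|^2\le\tfrac54\|p_k-p_l\|^2.$$
With the identity in (10), these give
$$g_l(q_k)\le3\big(mr^2+\|p_l-p_k\|^2\big)\qquad\text{for all }l.$$

Let $J_k=\sum_{l\le k}L_l\|p_l-p_k\|^2$. We claim that $J_k\le L_kmr^2$. This is clear for $k=1$. For $k\ge2$, induction and $\sum_{l<k}L_l\le2L_{k-1}$ give
$$J_k\le2J_{k-1}+4L_{k-1}\|p_k-p_{k-1}\|^2\le\Big(\frac2A+\frac{64}{A\eta^2}\Big)L_kmr^2\le L_kmr^2.$$
The total loss of $q_k$ through phase $k$ is therefore at most $9L_kmr^2$.

Let $\bar H_k$ be the average of $\mathbb E\,H_k(x_t)$ over the rounds of phase $k$, with the expectation also taken over the signs. Apply (9) with $q=q_k$ for each choice of signs. The algorithm's losses in earlier phases are nonnegative, and $16R\le L_kmr^2$. Hence
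$$\bar H_k\le10mr^2.\tag{11}$$

**Small height forces movement.** During part $i$ of phase $k$, every $x\in S_t$ satisfies
$$\varsigma_{k,i}(u_i-p_{k,i})\ge r-\frac{80}{m\rho}H_k(x).\tag{12}$$
Both sides are affine, so it suffices to check what remains of each cube. On the remaining face of $Q_k$, equality holds. On $Q_l$ with $l\ne k$, Lemma 4 and (10) give
$$|u_i-p_{k,i}|+r\le4\rho\,2^{j(k,l)}+2r\le5\rho\,2^{j(k,l)}\le\frac{80}{m\rho}H_k(x).$$

The action just before this part is independent of $\varsigma_{k,i}$, so for that action the left side of (12) has mean zero. For each round $t$ of the part, the expected movement within the part is thus at least $r-80\,\mathbb E H_k(x_t)/(m\rho)$.

Average over $t$, sum over the $m$ parts, and use (11). The expected movement in phase $k$ is at least
$$mr-\frac{80\bar H_k}\rho\ge mr(1-800\eta)=\frac{mr}2.$$
Summing over phases gives
$$\mathbb E\,M_{\mathcal A}(T)=\Omega(Nmr)=\Omega\big(\sqrt m\,n^{1-1/m}\big).$$
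Since $n\le d^{d/2}$, we have $n^{1/m-1/d}\le d^{1/(2(d-1))}\le\sqrt2$. The bound is therefore $\Omega(\sqrt d\,n^{1-1/d})$, and it holds for some fixed choice of signs. Taking the worse of this input and the input with a fixed feasible set proves the theorem. $\square$

### Proof of Lemma 4

We use one binary code per digit, as in the multilevel packings of Leech and Sloane [9], and leave gaps between the digit weights.

Let $\delta_j=\frac14(8/9)^j$ for $j\ge0$, and let $\mathsf h$ be the binary entropy function. By the Gilbert–Varshamov bound, there is a code $\mathcal C_j\subseteq\{0,1\}^m$ with Hamming distance at least $\delta_jm$ and size at least $2^{m(1-\mathsf h(\delta_j))}$. In particular, $|\mathcal C_j|\ge2$. The sum $C_2=\sum_{j\ge0}\mathsf h(\delta_j)$ is finite. Put
$$\ell=\Big\lceil C_2+\frac{\log_2N}m\Big\rceil,\qquad \rho=\frac{2^{-\ell-2}}{\sqrt m}.$$
Then $\rho$ satisfies the stated bounds, and $\mathcal C_{\ell-1}\times\cdots\times\mathcal C_0$ has at least $2^{m(\ell-C_2)}\ge N$ elements.

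Define weights by $w_j=(3/2)^j+\sum_{i<j}w_i$. They satisfy
$$\sum_{i\le j}w_i=\sum_{i\le j}2^{j-i}(3/2)^i\le4\cdot2^j.$$
List the tuples $(c_{\ell-1},\dots,c_0)$ lexicographically, with $c_0$ changing fastest. For the $k$-th tuple, set $p_k=\rho\sum_jw_jc_j$. Then $\|p_k\|\le1/2$.

Let $j=j(k,l)$ be the highest level at which tuples $k$ and $l$ differ. Every coordinate of $p_k-p_l$ has absolute value at most $4\rho\,2^j$. In at least $\delta_jm$ coordinates, its absolute value is at least
$$\rho\Big(w_j-\sum_{i<j}w_i\Big)=\rho(3/2)^j.$$
Thus $\|p_k-p_l\|^2\ge\delta_jm\rho^2(9/4)^j=m\rho^22^j/4$.

Finally, $j(k-1,k)\ge j$ only if $k-1$ is a multiple of $\prod_{i<j}|\mathcal C_i|\ge2^j$. Hence $\sum_{k=2}^Nj(k-1,k)\le\sum_{j\ge1}N2^{-j}=N$. $\square$

## 6 Proof of Corollary 3

By Theorems 1 and 2, the optimal movement $M^*$ satisfies $c_1\Psi\le M^*\le c_2\Psi$ for constants $c_1,c_2>0$. Take $C=\max\{1,2c_2\}$ and $c=c_1/30$.

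If $n^{1/d}\ge2c_2\sqrt d/\gamma$, then $M^*\le\gamma n\le\gamma\log T+2\gamma$. Otherwise
$$M^*\le2c_2\sqrt d\,n\le2c_2\sqrt d\,\big(2c_2\sqrt d/\gamma\big)^d.$$
This proves $B^{1/d}=O(\sqrt d/\gamma)$.

Conversely, let $\nu=(c_1\sqrt d/(3\gamma))^d\ge10^d$, and choose $T$ with $\nu/2\le n\le\nu$. Then $T\ge d$ and $\log T\le n+\log(d+1)\le2n$. Also $M^*\ge c_1\sqrt d\,n^{1-1/d}\ge3\gamma n$. Therefore $B\ge\gamma n\ge\nu/2$, and $B^{1/d}=\Omega(\sqrt d/\gamma)$. $\square$
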